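# ROUGH POPULATIONS REVEAL INDIVIDUAL DYNAMICS FROM TWO CROSS-SECTIONAL SNAPSHOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-sectional data record each unit once, and a flow that circulates within the population leaves such data unchanged. Existing identifiability results remove this ambiguity through parametric, gradient or autonomous dynamics, or through several populations that share one flow. We show that none of these is needed when the dynamics are sufficiently smoother than the population. Let the baseline density on a torus have Hölder regularity $\beta$ and the time-dependent vector field regularity $s$. If $s\le\beta+1$, no baseline makes the model identifiable, even from all its marginals. If $s>\beta+1$, then for almost every baseline two unpaired snapshots determine where every individual goes, in any dimension. This remains true under unknown smooth growth, enrolment bias and routing to any finite number of experts. For a single flow we find the minimax rate of the individual forecast error, with the baseline unknown and no logarithmic gap. The rate has three regimes, stays polynomial as the threshold is approached, and can be faster than $n^{-1/2}$.

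## 1 Introduction

Can the future of an individual be learned when no individual is observed twice? Lagemann et al. (2026) pose this question and answer it conditionally. They restrict the dynamics to a finite-dimensional family, which they regard as essential, and they assume *flow observability* (FOA): distinct members of the family produce distinct marginals. They also remark that less symmetric baselines are better identified. This leaves open when observability actually holds, and how many units a forecast requires.

We answer both questions for nonparametric ODE dynamics, using one population observed at two times (Tab. 1).

| Result | Dynamics | Information used | Minimax rate |
|---|---|---|---|
| Lagemann et al. (2026) | parametric, FOA assumed | a time window, with context | ✗ |
| Botvinick-Greenhouse & Yang (2026) | any diffeomorphism | a dimension-dependent number of snapshot pairs | ✗ |
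| Yu & Li (2026) | autonomous SDE | a time window | ✗ |
| Nguyen & Malysheva (2026) | autonomous SDE | at least $d$ marginals and their time derivatives | conditional, linearised |
| Yi et al. (2026) | gradient field | a refining time grid | ✓ |
| This paper | any $C^s$ field | two marginals, rough baseline | ✓ |

Table 1: Representative guarantees for dynamics learned from snapshots in dimension $d$.

**Mechanism.** A density of finite smoothness has fine structure at every scale. **A sufficiently smooth flow carries this structure along and cannot erase it**, because its Jacobian is smoother than the density. Each neighbourhood therefore bears a signature that can be found again in the later snapshot. Our contributions:

1. **A sharp identifiability threshold.** Individual dynamics are identifiable for almost every $C^\beta$ baseline exactly when $s>\beta+1$. Above the threshold the same holds for routed mixtures with unknown weights (Prop. 1, Theorem 1).
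2. **The minimax rate for individual forecasts.** We give an estimator and a matching lower bound throughout the identifiable range (Theorem 2).
3. **A guarantee under continuous enrolment.** Trajectories are learned at a polynomial rate when each unit is seen once at a random time (Cor. 1).

## 2 Problem Formulation

States lie in $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and $|x-y|$ is the torus distance. A function is in $C^r$ if its derivatives of order $\lceil r\rceil-1$ are Hölder with exponent $r-\lceil r\rceil+1$. Fix a non-integer $\beta>0$, and fix $s>1$ and $L>0$.

Units start from a positive density $\rho\in C^\beta$ and follow

$$\partial_t\Phi_t(x)=v_t(\Phi_t(x)),\qquad \Phi_0=\mathrm{id},\qquad \sup_{t\in[0,1]}\|v_t\|_{C^s}\le L. \tag{1}$$

The field need only be measurable in time. The maps $\Phi_t$ and their inverses are then bounded in $C^s$. We observe independent samples

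$$X_1,\dots,X_n\sim\rho,\qquad Y_1,\dots,Y_n\sim\mu\propto(\Phi_1)_\#(w\rho),\qquad \|\log w\|_{C^{s-1}}\le L. \tag{2}$$

The weight $w$ represents proliferation, death and state-dependent enrolment. All of $\rho$, $v$ and $w$ are unknown. The target is the individual forecast $T=\Phi_1$.

**Proposition 1 (Non-identifiability without a smoothness gap).** *Let $s\le\beta+1$ and let $\rho\in C^\beta$ be any positive density. There are two fields, bounded in $C^s$, whose flows satisfy $(\Phi_t)_\#\rho=(\Phi'_t)_\#\rho$ for all $t\in[0,1]$ and $|\Phi_1(x)-\Phi_1'(x)|=1/2$ for all $x$.*

The proof is in App. B.1. A map of regularity $\beta+1$ can flatten the baseline, as a Gaussianising encoder does on $\mathbb R^d$. Once the baseline is flat, translations are invisible.

## 3 Structural Assumptions and Heterogeneity Model

**Assumption 1 (Smoothness Gap, GAP).** *$s>\beta+1$.*

Some baselines, such as the uniform one, must still be excluded. To say "almost every", fix a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$ with generators $\chi_i\in C^{s+1}$ (Meyer, 1992). For $\nu=(j,k,i)$ with $j\ge0$ and $k\in\{0,\dots,2^j-1\}^d$, let $e_\nu$ be the periodisation of $\tau2^{-j\beta}\chi_i(2^jx-k)$. Fix $L_0\ge1$ and any $\tau>0$ small enough that $\sum_\nu|e_\nu|\le1/(2L_0)$.

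**Assumption 2 (Typical Baseline, TYP).** *The baseline is*

$$\rho=\bar\rho+\sum_\nu\xi_\nu e_\nu, \tag{3}$$

*where $\bar\rho\ge1/L_0$ is an arbitrary density with $\|\bar\rho\|_{C^\beta}\le L_0$, and the $\xi_\nu$ are independent and uniform on $[-1,1]$.*

Every such $\rho$ is a positive density, bounded in $C^\beta$. Its law is uniform on an arbitrarily small wavelet Hölder ball with an arbitrary centre. This is "almost every" in the sense of prevalence (Hunt et al., 1992). In all our results the dynamics may be chosen after $\rho$ has been drawn.

To model heterogeneity, call a finite list $(T_k,w_k)_{k\le K}$ a *routed system* if the $T_k$ are $C^s$ diffeomorphisms of $\mathbb T$ and the weights $w_k\ge0$ are in $C^{s-1}$. Its kernel and its later population are

$$\mathcal K(x,\cdot)=\sum_kw_k(x)\,\delta_{T_k(x)},\qquad \rho\mathcal K=\sum_k(T_k)_\#(w_k\rho). \tag{4}$$

A unit at $x$ sends mass $w_k(x)$ along expert $k$, and the later population is pooled and unlabelled. This idealises the state-derived routing in the haematopoiesis experiment of Lagemann et al. (2026).

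## 4 Estimator Design and Training Objective

The estimator matches fine structure locally. It has an accuracy $a$ and a probe scale $\ell$, both specified in Theorem 2. Set $h=a^{1/s}$, round $h$ and $\ell$ down to powers of two, and put $\varepsilon=a/\ell$.

**Probes.** Partition $\mathbb T$ into dyadic cubes $B$ of side $h$ and centre $x_B$. The *sites* of $B$ are the $N\asymp(h/\ell)^d$ points of $\ell\mathbb Z^d$ in the concentric cube of side $h/2$. For vectors indexed by sites, write $[y,y']=N^{-1}\sum_zy_zy'_z$ and $\|y\|^2=[y,y]$.

Fix a nonzero smooth $\psi$, supported in the unit ball and orthogonal to polynomials of degree less than $s$. Put $\psi_z=\ell^{-d}\psi((\cdot-z)/\ell)$.

**Local candidates.** A pair $\theta=(S,J)$, with $S:B\to\mathbb R^d$ and $J:B\to\mathbb R$, is *$\Lambda$-admissible* if

$$\|DS\|_{C^{s-1}}\le\Lambda,\qquad\|J\|_{C^{s-1}}\le\Lambda,\qquad|S(x)-S(y)|\ge|x-y|/\Lambda .$$

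Its transported probe $\psi_z^\theta$ is the periodisation of $S_\#(J\psi_z)$. Thus $\langle f,\psi^\theta_z\rangle=\int J\,(f\circ S)\,\psi_z$.

Let $\Theta_B$ consist of the $\Lambda_0$-admissible pairs of polynomials $(P,Q)$, of degrees less than $s$ and $s-1$, whose coefficients in the variable $(x-x_B)/h$ are multiples of $a$ and $\varepsilon$ respectively. We require $P(x_B)\in[0,1)^d$ and take $\Lambda_0=\Lambda_0(d,s,L)$ large. The size of $\Theta_B$ is polynomial in $n$.

**Cross-sectional objective.** Split each sample in half, giving empirical measures $\hat\rho^i,\hat\mu^i$ for $i=1,2$. Define

$$\hat m^i(\theta)_z=\langle\hat\mu^i,\psi_z^\theta\rangle-\langle\hat\rho^i,\psi_z\rangle,\qquad\mathcal L_B(\theta)=[\hat m^1(\theta),\hat m^2(\theta)]. \tag{5}$$

Let $\hat\theta=(\hat P,\hat Q)$ minimise $\mathcal L_B$ over $\Theta_B$, and set $\hat T=\hat P$ on $B$. The polynomial $\hat Q$ absorbs the Jacobian and the unknown weight.

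## 5 Identifiability Analysis

**Assumptions consumed.** Both theorems use only GAP and TYP, within the models of Secs. 2–3.

**Theorem 1 (Two snapshots identify individual dynamics).** *Assume GAP. For every $\bar\rho$ and almost every $\xi$, the baseline (3) has the following property. If two routed systems, with any numbers of experts, satisfy $\rho\mathcal K=\rho\mathcal K'$, then $\mathcal K(x,\cdot)=\mathcal K'(x,\cdot)$ for every $x$.*

In particular, $(\rho,\mu)$ in (2) determines $\Phi_1$, and determines $w$ up to a constant. The whole marginal curve determines $v_t$ for almost every $t$. So FOA holds on the entire class (1), outside a single null set of baselines.

The baseline itself need not be observed. Let $\mu_t=(\Phi_t)_\#(w_t\rho)$ with positive $C^{s-1}$ weights. If $\mu_{t'}=F_\#(w\mu_t)$ for a $C^s$ diffeomorphism $F$ and a positive $w\in C^{s-1}$, then Theorem 1 gives $F\circ\Phi_t=\Phi_{t'}$.

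For finite samples we use the mean absolute error, in the manner of smoothed analysis (Spielman & Teng, 2004):

$$\mathcal R_n=\inf_{\hat T}\ \sup_{\bar\rho}\ \mathbb E_\xi\ \sup_{v,w}\ \mathbb E_{\rm data}\int_{\mathbb T}|\hat T(x)-\Phi_1(x)|\,dx .$$

**Theorem 2 (Minimax rate).** *Assume GAP. Then $\mathcal R_n\asymp n^{-\kappa}$, with $\kappa$ as in Tab. 2. Moreover:*

*(a) Take the estimator of Sec. 4 with $a=n^{-\kappa}$ and $\ell$ as in Tab. 2. For every $\bar\rho$, almost every $\xi$ and all large $n$, it satisfies $\sup_{v,w}\sup_x\mathbb E|\hat T(x)-\Phi_1(x)|\le Cn^{-\kappa}$.*

*(b) The lower bound holds even if $v$ is autonomous and $w\equiv1$.*

| Regime | Condition | $1/\kappa$ | $\ell$ |
|---|---|---|---|
| I | $2s(s-\beta-1)\le d\beta$ | $1+\dfrac d{2s}+\dfrac{4\beta+d-2}{2(s-\beta)}$ | $a^{1/(s-\beta)}$ |
| II | $2s(s-\beta-1)>d\beta$ and $\beta>1$ | $2+\dfrac ds+\dfrac{2(\beta-1)}{s-\beta}$ | $a^{1/(s-\beta)}$ |
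| III | $2s(s-\beta-1)>d\beta$ and $\beta<1$ | $\Big(2+\dfrac ds\Big)\dfrac{d+2\beta}{d+2}$ | $n^{-1/(2\beta+d)}$ |

Table 2: Minimax exponents and probe scales.

The exponent $\kappa$ has a positive limit as $s\downarrow\beta+1$, so the passage from non-identifiability to polynomial rates is abrupt. In the interior of regime I, the useful structure is finer than the scale $n^{-1/(2\beta+d)}$ at which either density can be estimated. It is visible only through correlation between the samples. In regime III, the choice $d=2$, $\beta=1/2$, $s=6$ gives the rate $n^{-4/7}$ for a nonparametric flow from unpaired data.

**Key mechanism (full steps in Apps. B.2–B.6).** A $C^s$ flow can move units by $a$, on a cube of side $h=a^{1/s}$, while preserving all structure coarser than $a^{1/(s-\beta)}$. Structure at a finer scale $r$ supplies information about the displacement, per unit volume, of order

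$$\mathcal I(r)=\min\{n\,r^{2\beta-2},\ n^2r^{4\beta+d-2}\}. \tag{6}$$

The rate solves $a^2h^d\max_{r\le a^{1/(s-\beta)}}\mathcal I(r)\asymp1$.

**Corollary 1 (Continuous enrolment).** *Assume GAP. Let $n'$ independent units each be observed once, at a time $t_i$ whose density is bounded below on $[0,1]$, in a state drawn from $(\Phi_{t_i})_\#\rho$. There is an estimator such that, for every $\bar\rho$, almost every $\xi$ and all large $n'$,*

$$\sup_v\sup_{t,x}\mathbb E|\hat\Phi_t(x)-\Phi_t(x)|\le C(n')^{-\kappa/(1+\kappa)} .$$

**Scope.** Theorem 1 identifies the kernel. It does not label the experts, or split a weight into routing probability, growth and selection. Theorem 2 concerns a single flow. We do not claim that the rate in Cor. 1 is optimal.

## 6 Related Work

**Population-Level Transport.** Weinreb et al. (2018) describe the rotational ambiguity of snapshot data. It is usually removed by a gradient assumption (Lavenant et al., 2021). Minimax rates are known for Brenier maps (Hütter & Rigollet, 2021) and for the gradient velocity of a marginal curve (Yi et al., 2026). These targets describe individuals only if the true motion has the assumed form.

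**Identifiability of Non-Gradient Dynamics.** Guan et al. (2024) treat linear SDEs. Nguyen & Malysheva (2026) and Yu & Li (2026) use autonomy to combine constraints from many times; unlike us, they allow diffusion. Botvinick-Greenhouse & Yang (2026) use several densities, and Braun et al. (2026) use covariate heterogeneity. In the nonparametric results, additional densities supply additional equations at each point. Here the equations come from the different scales of one density.

**Registration and Roughness.** Tracking texture in local windows is the idea of Lucas & Kanade (1981). Anderes & Chatterjee (2009) recover a planar deformation from the fine structure of a Gaussian field, using isotropy and dense noiseless values. Shifts of an unknown smooth template are estimable at the parametric rate (Gamboa et al., 2007), and singularities speed up location estimation (Ibragimov & Has'minskii, 1981; Arias-Castro & Zheng, 2020). TYP is related to the self-similarity condition of Giné & Nickl (2010). Unbiased estimation of quadratic functionals (Bickel & Ritov, 1988), Assouad's method (Tsybakov, 2009) and Stein-type integration by parts are standard tools. To our knowledge, the threshold and the rates of Tab. 2 are new.

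## 7 Discussion and Limitations

For ODE dynamics and typical baselines, whether cross-sectional data determine individuals is decided by comparing two regularities. The comparison must be made in the observed coordinates, since an encoder that flattens the baseline removes the structure our estimator uses.

**Limitations.** TYP is substantive: exactly smooth baselines lie in its null set. The estimator needs $s$, $\beta$ and $L$, and its grid search is impractical in high dimension. We do not treat diffusion. Known additive measurement noise with nonvanishing Fourier coefficients leaves Theorem 1 intact, by deconvolution, but Theorem 2 assumes exact states.

## References

E. Anderes and S. Chatterjee. Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.*, 37, 2009.

E. Arias-Castro and L. Zheng. Template matching and change point detection by M-estimation. arXiv:2009.04072, 2020.

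P. Bickel and Y. Ritov. Estimating integrated squared density derivatives. *Sankhyā A*, 50, 1988.

J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

M. Braun, A. Daoud, and J. M. Peña. Symmetries of counterfactuals. arXiv:2611.22948, 2026.

D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris*, 329, 1999.

F. Gamboa, J.-M. Loubes, and E. Maza. Semi-parametric estimation of shifts. *Electron. J. Stat.*, 1, 2007.

E. Giné and R. Nickl. Confidence bands in density estimation. *Ann. Statist.*, 38, 2010.

V. Guan et al. Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729, 2024.

L. Hörmander. The boundary problems of physical geodesy. *Arch. Ration. Mech. Anal.*, 62, 1976.

B. Hunt, T. Sauer, and J. Yorke. Prevalence. *Bull. Amer. Math. Soc.*, 27, 1992.

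J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 49, 2021.

I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

C. Lagemann, K. Lagemann, S. L. Brunton, and S. Mukherjee. Learning individual dynamics from sparse cross-sectional snapshots. arXiv:2605.23470, 2026.

H. Lavenant, S. Zhang, Y.-H. Kim, and G. Schiebinger. Towards a mathematical theory of trajectory inference. arXiv:2102.09204, 2021.

B. Lucas and T. Kanade. An iterative image registration technique with an application to stereo vision. *IJCAI*, 1981.

Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

N. D. Nguyen and V. Malysheva. Beyond gradient flow: Identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

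D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 51, 2004.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

C. Weinreb et al. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*, 115, 2018.

S. Yi, S. Balakrishnan, and G. Mena. Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014, 2026.

P. Yu and Q. Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.

## A Claims and Supporting Evidence

| Claim | Evidence | Scope |
|---|---|---|
| No identification for $s\le\beta+1$ | App. B.1 | every baseline; no prescribed bound $L$ |
| Identification for $s>\beta+1$ | Apps. B.2–B.4 | almost every baseline; all routed systems |
| Rate $n^{-\kappa}$ | Apps. B.5–B.6 | one flow, two snapshots |
| Continuous enrolment | App. B.7 | upper bound; $w\equiv1$ |

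## B Proofs of Theoretical Results

Constants may depend on $d,s,\beta,L,L_0,\tau$, on the fixed test functions and wavelets, and on $\Lambda,K,q$ where these occur. They never depend on $n$, $B$, $\bar\rho$ or the dynamics. We take $n$ large.

### B.1 Proof of Proposition 1

We use the regularity of periodic optimal transport (Cordero-Erausquin, 1999). For a positive density $\rho\in C^\beta(\mathbb T)$ with $\beta$ not an integer, there is a periodic $\varphi\in C^{\beta+2}$ such that $|x|^2/2+\varphi$ is convex, $\mathrm{id}+\nabla\varphi$ pushes $\rho$ to the uniform law, and $\det(I+D^2\varphi)=\rho$.

Hence $I+D^2\varphi$ is uniformly positive definite. The maps $F_t=\mathrm{id}+2t\nabla\varphi$, for $0\le t\le1/2$, are therefore $C^{\beta+1}$ diffeomorphisms. They form the flow of $2\nabla\varphi\circ F_t^{-1}$, which is bounded in $C^{\beta+1}$. Let both fields equal this one up to time $1/2$. Afterwards let one be $0$ and the other $(1,0,\dots,0)$. Both continuations preserve the uniform law, and their endpoints differ by $1/2$. □

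### B.2 Scales and Stability of Probes

Assume GAP from now on. Put $\ell_0=a^{1/(s-\beta)}$ and $\ell_*=n^{-1/(2\beta+d)}$. The second term in (6) is the smaller exactly when $r\le\ell_*$.

Let $G=s-\beta-1-d\beta/(2s)$, so regime I is the case $G\le0$. The quantity $(s-\beta)/\kappa-(2\beta+d)$ equals $G$, $2G$ and $2G(d+2\beta)/(d+2)$ in the three regimes. Hence $\ell_0\le\ell_*$ in regime I, and $\ell_0>\ell_*$ otherwise. Substitution gives

$$h^s\asymp a,\qquad\ell\le\ell_0,\qquad a^2h^d\,\mathcal I(\ell)\asymp1. \tag{7}$$

Also $a\asymp\ell^p$, where $p=s-\beta$ in regimes I–II and $p=s(d+2)/(2s+d)$ in regime III. In each case $1<p<s$. So $\varepsilon$ and $\ell/h$ decay as powers of $n$, and

$$\ell^{s-1}\lesssim\ell^\beta\varepsilon,\qquad\ell^{s-1}\le h^{s-1}\asymp(\ell/h)\,\varepsilon. \tag{8}$$

For admissible pairs define

$$\Gamma(\theta,\theta')=\ell^{-1}\sup_B|S-S'|+\sup_B|J-J'|,\qquad\Delta=\min(1,\Gamma),$$

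using the torus distance. Lift $S-S'$ so that it lies in $[-\frac12,\frac12]^d$ at $x_B$. Its Euclidean and torus norms then agree within a factor $2$ on $B$.

By Taylor's theorem, $S-S'$ and $J-J'$ are within $Ch^s$ and $Ch^{s-1}$ of polynomials of degree less than $s$. Such a polynomial $f$ satisfies Markov's inequality $\sup_B|Df|\le Ch^{-1}\sup_B|f|$. With (8), this gives at every site $z$

$$\sup_B|DS-DS'|+\sup_{|x-z|\le2\ell}\big|(J-J')(x)-(J-J')(z)\big|\lesssim(\ell/h)(\Gamma+\varepsilon). \tag{9}$$

**Lemma 1 (Stability).** *Let $\theta,\theta'$ be admissible. Let $\eta$ be the supremum of $|S-S'|/\ell+|DS-DS'|+|J-J'|$ over $|x-z|\le2\ell$. Then:*

*(a) $\|\psi_z^\theta-\psi_z^{\theta'}\|_\infty\lesssim\ell^{-d}\min(1,\eta+\ell^{s-1})\lesssim\ell^{-d}(\Delta+\varepsilon)$.*

*(b) $|\langle f,\psi_z^\theta-\psi_z^{\theta'}\rangle|\lesssim\|f\|_{C^\beta}\,\ell^\beta(\Delta+\varepsilon)$.*

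*Proof.* (a) Both probes are $O(\ell^{-d})$, so assume $\eta\le1/(2\Lambda)$. Take $y$ in either support, say $y=S(x)$ with $|x-z|\le\ell$. The image under $S'$ of the ball of radius $\ell$ about $x$ contains the ball of radius $\ell/\Lambda$ about $S'(x)$. So $y=S'(x')$ with $|x-x'|\le\Lambda\eta\ell$. The difference of the probes at $y$ is

$$\frac{J(x)\psi_z(x)}{|\det DS(x)|}-\frac{J'(x')\psi_z(x')}{|\det DS'(x')|}=O\Big(\ell^{-d}\big(\eta+(\eta\ell)^{\min(1,s-1)}\big)\Big).$$

This gives the first bound. The second follows from (8) and (9).

(b) Normalise $\|f\|_{C^\beta}=1$, and let $f_0$ be the Taylor polynomial of $f$ at $S(z)$. The function $J\,(f_0\circ S)$ is bounded in $C^{s-1}$, so the vanishing moments of $\psi$ give $|\langle f_0,\psi_z^\theta\rangle|\lesssim\ell^{s-1}\lesssim\ell^\beta\varepsilon$. Within distance $C\ell$ of $S(z)$ we have $|f-f_0|\lesssim\ell^\beta$. Thus $|\langle f,\psi_z^\theta\rangle|\lesssim\ell^\beta$ for every admissible $\theta$, which settles the case $\Delta=1$.

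If $\Delta<1$, both supports lie within $C\ell$ of $S(z)$. Use the same $f_0$ for both probes, and apply (a) to the pairing with $f-f_0$. □

### B.3 A Typical Baseline Has No Approximate Symmetries

Write $\iota=(\mathrm{id},1)$.

**Lemma 2 (Separation).** *Fix a large $\Lambda$ and an integer $K\ge0$. Outside an event of $\xi$-probability at most $\exp(-n^c)$, the following hold on every cube $B$.*

*(a) Every $\Lambda$-admissible $\theta$ satisfies*
$$\big\|(\langle\rho,\psi_z^\theta-\psi_z\rangle)_z\big\|\ge\ell^\beta\big(c\,\Delta(\theta,\iota)-C\varepsilon\big).$$

*(b) If $\theta_1,\dots,\theta_K$ are $\Lambda$-admissible and $|S_k(x)-x|\ge1/\Lambda$ on $B$ for all $k$, then $\langle\rho,\sum_k\psi_z^{\theta_k}-\psi_z\rangle\ne0$ for some site $z$.*

*Proof.* First fix the pair or the tuple. Let $\phi_z$ be the function paired with $\rho$.

**Step 1 (Anti-concentration).** Call a site $z$ *$b$-good* if some $e_{\nu(z)}$, supported within $C\ell$ of $z$, has $|\langle e_{\nu(z)},\phi_z\rangle|\ge b>0$. We claim that if $cN$ sites are $b$-good, then $\|(\langle\rho,\phi_z\rangle)_z\|\gtrsim b$ except with probability $e^{-c'N}$.

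Join two good sites when the chosen wavelet of either meets the support of the other's $\phi$. The support of $\phi_z$ lies within $C\ell$ of $z$ and the points $S_k(z)$. For each $k$ those points are $\ell/\Lambda$-separated. The graph therefore has bounded degree, and so has an independent set $Z$ of size $\gtrsim N$. The indices $\nu(z)$, $z\in Z$, are distinct.

Condition on all other coefficients. For $z\in Z$, the variable $\langle\rho,\phi_z\rangle$ is a constant plus $\xi_{\nu(z)}\langle e_{\nu(z)},\phi_z\rangle$. These variables are independent, and each has modulus at least $b/2$ with probability at least $1/2$. By Hoeffding's inequality a quarter of them do, except with probability $e^{-|Z|/8}$. This proves the claim.

**Step 2 (Distant probes).** Put $\tilde\phi_z(y)=\ell^d\phi_z(z+\ell y)$. Let $\chi$ be a fixed element of the wavelet basis of $L^2(\mathbb R^d)$, at any level in $\mathbb Z$. For $z$ in a sublattice $2^m\ell\mathbb Z^d$, with $m$ depending only on $\chi$, some $e_\nu$ equals $c_\chi\ell^\beta\chi((\cdot-z)/\ell)$ with $c_\chi>0$. Then

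$$\langle e_\nu,\phi_z\rangle=c_\chi\ell^\beta\langle\chi,\tilde\phi_z\rangle. \tag{10}$$

We use only finitely many $\chi$. Restricting to a common sublattice therefore keeps a fixed fraction of the sites in any subcube of side $\asymp h$, and we do so below.

Choose $\chi$ with $\langle\chi,\psi\rangle\ne0$. There is a constant $R$ such that, if every $|S_k(z)-z|\ge R\ell$, the transported probes miss the support of $e_\nu$. Such a site is $c\ell^\beta$-good. For a fixed tuple in (b), Step 1 now bounds the norm below by $c\ell^\beta$.

**Step 3 (A single pair).** Let $u=S-\mathrm{id}$ and $\Gamma=\Gamma(\theta,\iota)$. We may assume $\Gamma\ge M\varepsilon$ for a large constant $M$, since otherwise (a) is trivial.

The function $(u/\ell,J-1)$ is within $C\varepsilon$ of a polynomial of degree less than $s$. By equivalence of norms on polynomials and Markov's inequality, the inner cube of $B$ contains a subcube of side $c_1h$ on which

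$$|u|/\ell+|J-1|\ge c_1\Gamma. \tag{11}$$

Put $U=(2R+\Lambda+1)/c_1$. If $\Gamma\ge U$, the sites of this subcube are $c\ell^\beta$-good by Step 2.

Suppose $\Gamma<U$, and set $y_0=u(z)/\ell$ and $\gamma=J(z)$. Compare $\theta$ with the pair $(\mathrm{id}+u(z),\gamma)$. By (9), the corresponding $\eta$ is $O((\ell/h)\Gamma)$. Lemma 1(a) and (8) give, uniformly on any fixed ball,

$$\tilde\phi_z=\gamma\,\psi(\cdot-y_0)-\psi+O\big((\ell/h)\Gamma\big). \tag{12}$$

Consider the functions

$$\frac{\gamma\psi(\cdot-y_0)-\psi}{|y_0|+|\gamma-1|},\qquad|y_0|\le2U,\quad|\gamma|\le\Lambda,\quad(y_0,\gamma)\ne(0,1).$$

Together with their limits $g\psi-y_1\cdot\nabla\psi$, where $|g|+|y_1|=1$, they form a compact subset of $L^2(\mathbb R^d)$. No member is zero, because its Fourier transform is $\hat\psi$ times a nonzero analytic function. By completeness of the basis and compactness, there are finitely many wavelets $\chi$ such that every member has inner product at least $c$ in modulus with one of them.

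Since $\ell/h\to0$, (10)–(12) show that the sites of the subcube are $c\ell^\beta\Gamma$-good. In both cases, Step 1 gives the lower bound $c\ell^\beta\Delta(\theta,\iota)$.

**Step 4 (Uniformity).** Group admissible pairs by rounding their Taylor coefficients at $x_B$, in the variable $(x-x_B)/h$, to multiples of $a$. Take $S(x_B)$ modulo $\mathbb Z^d$. There are at most $n^C$ groups, and $\Delta\lesssim\varepsilon$ within each.

Choose one representative per group. For (b), choose one tuple satisfying the hypothesis from each product of groups that contains one. As $N$ grows as a power of $n$, a union bound over representatives and cubes costs $n^Ce^{-cN}\le\exp(-n^{c'})$. By Lemma 1(b), passing from a representative to another member changes each coordinate by $O(\ell^\beta\varepsilon)$. Both claims follow. □

### B.4 Proof of Theorem 1

By Borel–Cantelli, almost surely Lemma 2(b) holds for every large integer $\Lambda$, every $K$, and all $n$ large enough. Fix such a baseline.

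**Step 1 (A linear relation).** We have $\rho\mathcal K=\sum_kJ_k\,(\rho\circ S_k)$, where $S_k=T_k^{-1}$ and $J_k=(w_k\circ S_k)|\det DS_k|\in C^{s-1}$. Concatenate the two systems, negating the weights of the second. Then $\sum_kJ_k\,(\rho\circ S_k)=0$. We show that the signed measure $\omega_y=\sum_kJ_k(y)\delta_{S_k(y)}$ vanishes for every $y$.

**Step 2 (Local contradiction).** Remove the boundaries of the closed sets $\{S_k=S_l\}$. What remains is open and dense. Near any of its points $y$, two maps either agree identically or differ everywhere. Merge those that agree, adding their weights.

If $\omega_y\ne0$, some merged weight, say $J_1$, is nonzero near $y$. On a small closed ball about $S_1(y)$ we then have

$$\rho=\sum_{k\ge2}\tilde J_k\,(\rho\circ\tilde S_k),\qquad\tilde S_k=S_k\circ S_1^{-1},\qquad\tilde J_k=-(J_k/J_1)\circ S_1^{-1}.$$

The sum may be empty, and no $\tilde S_k$ has a fixed point in the ball. These pairs satisfy the hypothesis of Lemma 2(b), with one $\Lambda$, on every small cube in the ball. Testing the identity against $\psi_z$ contradicts that lemma.

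**Step 3 (Assembly).** The map $y\mapsto\omega_y$ is weakly continuous, so it vanishes everywhere. A change of variables gives

$$\rho(x)\,dx\,(\mathcal K-\mathcal K')(x,dy)=\rho(x)\,\omega_y(dx)\,dy=0 .$$

The kernels thus agree for almost every $x$, and by weak continuity for every $x$. □

### B.5 Proof of Theorem 2: Upper Bound

Put $H=nh^d$ and $\lambda=n\ell^d$, so that $H\asymp N\lambda$. By (6) and (7),

$$H^{-1/2}\lesssim\ell^\beta\varepsilon,\qquad(\lambda H)^{-1/2}\lesssim\ell^{2\beta}\varepsilon. \tag{13}$$

In particular $H\ge1$ and $\lambda H\ge1$, although $\lambda$ may be small.

Let $(f_z)$ be functions bounded by $C\ell^{-d}$, whose supports have volume at most $C\ell^d$ and bounded overlap. A *local noise vector* is the vector of their centred empirical means, computed from $\asymp n$ independent draws from a bounded density.

**Lemma 3 (Noise).** *Let $\zeta,\zeta'$ be independent local noise vectors, let $y$ be deterministic, and let $q\ge2$. Then*

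$$\big\|[y,\zeta]\big\|_{L^q}\lesssim H^{-1/2}\max_z|y_z|,\qquad\big\|[\zeta',\zeta]\big\|_{L^q}\lesssim(\lambda H)^{-1/2}.$$

*Proof.* For independent centred variables in a Hilbert space, Rosenthal's inequality states that

$$\mathbb E\Big\|\sum_iZ_i\Big\|^q\le C_q\Big[\Big(\sum_i\mathbb E\|Z_i\|^2\Big)^{q/2}+\sum_i\mathbb E\|Z_i\|^q\Big]$$

(Pinelis, 1994). Bounded overlap gives $\mathbb E|N^{-1}\sum_zy_zf_z|^q\lesssim h^{d(1-q)}N^{-1}\sum_z|y_z|^q$. Hence

$$\mathbb E|[y,\zeta]|^q\lesssim H^{-q/2}\|y\|^q+H^{1-q}N^{-1}\sum_z|y_z|^q, \tag{14}$$

which proves the first bound.

The vector $(f_z(x))_z$ has norm $O(N^{-1/2}\ell^{-d})$ and vanishes off a set of volume $O(h^d)$. Rosenthal's inequality, applied to the vector and to each coordinate, gives

$$\mathbb E\|\zeta'\|^q\lesssim\lambda^{-q/2}(1+H^{1-q/2}),\qquad\mathbb E|\zeta'_z|^q\lesssim\lambda^{-q/2}+\lambda^{1-q}.$$

Apply (14) conditionally on $y=\zeta'$. The result is $O\big((\lambda H)^{-q/2}+(\lambda H)^{1-q}\big)$, and the first term dominates. □

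**Step 1 (A good candidate).** Normalise $w$ so that $\mu=T_\#(w\rho)$, and put $W=\det DT/w$. Then $\rho=W\,(\mu\circ T)$, and $\mu$ is bounded in $C^\beta$. Let $\theta^*=(T,W)$.

Round the coefficients of the Taylor polynomials of $\theta^*$ towards zero, onto the grids of Sec. 4. Call the result $\theta_0=(P_0,Q_0)$. Rounding enlarges no coefficient, and $DP_0=DT(x_B)+o(1)$ on $B$. So $\theta_0\in\Theta_B$ and $\Delta(\theta_0,\theta^*)\lesssim\varepsilon$. Write $\Delta_\theta=\Delta(\theta,\theta_0)$.

**Step 2 (Population objective).** The mean $m(\theta)=\mathbb E\hat m^i(\theta)$ has coordinates $\langle\mu,\psi_z^\theta-\psi_z^{\theta^*}\rangle$. By Lemma 1(b),

$$\max_z|m(\theta)_z|\lesssim\ell^\beta(\Delta_\theta+\varepsilon). \tag{15}$$

For $\theta=(P,Q)$, define $\tilde\theta=(S,J)$ by $S=T^{-1}\circ P$ and $J=Q/(W\circ S)$. This pair is $\Lambda$-admissible for a fixed $\Lambda$, and $m(\theta)_z=\langle\rho,\psi_z^{\tilde\theta}-\psi_z\rangle$.

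Let $\tilde\Delta=\Delta(\tilde\theta,\iota)$. If $\tilde\Delta<1$, then $|P-T|\lesssim\ell\tilde\Delta$ and

$$|Q-W|\lesssim\tilde\Delta+(\ell\tilde\Delta)^{\min(1,s-1)}\lesssim\tilde\Delta+\varepsilon .$$

So $\Delta_\theta\lesssim\tilde\Delta+\varepsilon$, which is trivial when $\tilde\Delta=1$. Fix a baseline satisfying Lemma 2(a). For all $(v,w)$ we obtain

$$\|m(\theta)\|\ge\ell^\beta(c\Delta_\theta-C\varepsilon). \tag{16}$$

If $\Delta_\theta\ge M\varepsilon$ with $M$ large, then (15) and (16) give $\|m(\theta)\|^2-\|m(\theta_0)\|^2\gtrsim\ell^{2\beta}\Delta_\theta^2$.

**Step 3 (Fluctuations).** Let $\zeta^i_\theta=\hat m^i(\theta)-m(\theta)$. The centred part of $\mathcal L_B(\theta)-\mathcal L_B(\theta_0)$ is

$$[m(\theta),\zeta^1_\theta+\zeta^2_\theta]-[m(\theta_0),\zeta^1_{\theta_0}+\zeta^2_{\theta_0}]+[\zeta^1_\theta-\zeta^1_{\theta_0},\zeta^2_\theta]+[\zeta^1_{\theta_0},\zeta^2_\theta-\zeta^2_{\theta_0}].$$

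Each $\zeta^i_\theta$ is a difference of two local noise vectors. For $\Delta_\theta\ge M\varepsilon$, Lemma 1(a) shows that $(\zeta^i_\theta-\zeta^i_{\theta_0})/\Delta_\theta$ is a local noise vector. By Lemma 3, (13) and (15), the display has $L^q$ norm $O(\ell^{2\beta}\varepsilon\Delta_\theta)$. Comparing with Step 2 gives, for every $q\ge2$,

$$\mathbb P(\hat\theta=\theta)\le\mathbb P\big(\mathcal L_B(\theta)\le\mathcal L_B(\theta_0)\big)\le C_q(\varepsilon/\Delta_\theta)^q .$$

**Step 4 (Summation).** For $r\ge1$, at most $Cr^C$ candidates have $\Delta_\theta\le r\varepsilon$, with $C$ independent of $q$. When $r\varepsilon<1$, this follows from equivalence of norms on polynomials. Otherwise it follows from $|\Theta_B|\le n^C$, since $1/\varepsilon$ grows as a power of $n$.

Summing over dyadic shells gives $\mathbb P(\Delta_{\hat\theta}\ge r\varepsilon)\le C_qr^{-q}$ for every $q$. Finally,

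$$\sup_B|\hat T-T|\lesssim a+\ell\,\Delta_{\hat\theta}+\mathbf 1\{\Delta_{\hat\theta}=1\}.$$

Choose $q\ge2$ with $\varepsilon^q\le a$. Then $\mathbb E\sup_B|\hat T-T|\lesssim a$, uniformly in $B$, $v$ and $w$.

The loss is bounded and the exceptional baselines have probability at most $\exp(-n^c)$, so $\mathcal R_n\lesssim a$. Borel–Cantelli gives part (a). □

### B.6 Proof of Theorem 2: Lower Bound

Take $\bar\rho=1$ and $w=1$. Call $\nu$ *coarse* if $2^{-j}>\ell_0$, and *fine* otherwise. Condition on the coarse coefficients, and put $\rho^\flat=1+\sum_{\rm coarse}\xi_\nu e_\nu$. Then $\frac12\le\rho^\flat\le\frac32$ and $\|\rho^\flat\|_{C^s}\lesssim\ell_0^{\beta-s}=1/a$.

**Step 1 (Flows that preserve the coarse baseline).** Fix a nonzero smooth divergence-free field $V$, compactly supported in $(-\frac12,\frac12)^d$. For a small constant $\sigma>0$ and bits $b=(b_B)$, set

$$u_B(x)=\sigma a\,\frac{V((x-x_B)/h)}{\rho^\flat(x)},\qquad v_b=\sum_Bb_Bu_B .$$

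Then $\nabla\cdot(\rho^\flat u_B)=0$. We use three standard Hölder estimates (Hörmander, 1976, App. A):

- $\|fg\|_{C^s}\lesssim\|f\|_\infty\|g\|_{C^s}+\|f\|_{C^s}\|g\|_\infty$;
- $\|1/f\|_{C^s}\lesssim\|f\|_{C^s}$ when $\frac12\le f\le\frac32$;
- $\|Df\|_\infty\lesssim\|f\|_\infty^{1-1/s}\|f\|_{C^s}^{1/s}$.

They give $\|v_b\|_{C^s}\lesssim\sigma a(h^{-s}+1/a)\lesssim\sigma$, so $v_b$ satisfies (1) for small $\sigma$. They also give $\|u_B\|_\infty\lesssim\sigma a$ and $\|Du_B\|_\infty\lesssim\sigma a/h\to0$.

On $B$, the time-one map $T_b$ of $v_b$ is the identity if $b_B=0$, and is $\mathrm{id}+u_B+o(\sigma a)$ if $b_B=1$. If $b$ and $b'$ differ only at $B$, then

$$\int_B|T_b-T_{b'}|\gtrsim\sigma ah^d. \tag{17}$$

**Step 2 (Reduction to a divergence).** Let $\mathbb P_b$ be the law of the data, averaged over the fine coefficients. We bound the total variation between neighbours $\mathbb P_b$ and $\mathbb P_{b'}$. Truncate (3) at a finite level. Our bounds will not depend on that level, and the densities converge uniformly, so the bounds pass to the limit.

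Write the data as $(x_1,\dots,x_{2n})$, and put $\Pi=\prod_m\rho(x_m)$ and $p=\mathbb E\,\Pi$. Let $\mathbf u$ be the field on $\mathbb T^{2n}$ that applies $u_B$ to each of the last $n$ points, and let $\Psi_t$ be its flow. The flows on different cubes commute. So the two neighbouring laws are the images of $p$ and $(\Psi_1)_\#p$ under one bijection. Since $\partial_t(\Psi_t)_\#p=-(\Psi_t)_\#\nabla\cdot(p\mathbf u)$,

$$\mathrm{TV}(\mathbb P_b,\mathbb P_{b'})\le\|\nabla\cdot(p\mathbf u)\|_{L^1}.$$

Put $g_\nu=\nabla\cdot(e_\nu u_B)$. The coarse part contributes nothing, so $\nabla\cdot(p\mathbf u)$ is the sum over fine levels $j$ of

$$A_j=\sum_{\nu\text{ at level }j}\ \sum_{i>n}g_\nu(x_i)\;\mathbb E\Big[\xi_\nu\prod_{m\ne i}\rho(x_m)\Big].$$

Let $r=2^{-j}\le\ell_0\le h$. At this level $|g_\nu|\lesssim\sigma ar^{\beta-1}$, the supports of the $g_\nu$ lie in $B$ with bounded overlap, and $\int g_\nu=\int e_\nu=0$.

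**Step 3 (Linear bound).** With $G_j=\sum_\nu\xi_\nu g_\nu$, we have

$$A_j=\mathbb E\Big[\Pi\sum_{i>n}\frac{G_j(x_i)}{\rho(x_i)}\Big].$$

For fixed $\xi$, the summands are independent and centred under the density $\Pi$. Cauchy–Schwarz gives

$$\|A_j\|_{L^1}\lesssim\sqrt n\,\sup_\xi\|G_j\|_{L^2}\lesssim\sigma ah^{d/2}\sqrt n\,r^{\beta-1}.$$

**Step 4 (Quadratic bound).** A uniform variable on $[-1,1]$ satisfies $\mathbb E[\xi F(\xi)]=\mathbb E[\frac{1-\xi^2}2F'(\xi)]$. Applying this to each $\xi_\nu$ gives

$$A_j=\mathbb E\Big[\Pi\sum_{i>n}\sum_{m\ne i}\frac{\Xi_j(x_i,x_m)}{\rho(x_i)\rho(x_m)}\Big],\qquad\Xi_j(x,y)=\sum_\nu\frac{1-\xi_\nu^2}2\,g_\nu(x)e_\nu(y).$$

The kernel $\Xi_j$ integrates to zero in each variable. So under $\Pi$ the summands are centred, and those with different sets $\{i,m\}$ are uncorrelated. Moreover $|\Xi_j|\lesssim\sigma ar^{2\beta-1}$, and $\Xi_j$ is supported on $\{x\in B,\ |x-y|\le Cr\}$. Hence

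$$\|A_j\|_{L^1}\lesssim n\,\sup_\xi\|\Xi_j\|_{L^2}\lesssim\sigma ah^{d/2}\,n\,r^{2\beta-1+d/2}.$$

**Step 5 (Assembly).** Steps 3 and 4 give $\|A_j\|_{L^1}\lesssim\sigma ah^{d/2}\mathcal I(r)^{1/2}$. On $r\le\ell_0$, the function $\mathcal I$ peaks at $r\asymp\ell$. Along dyadic scales it decays geometrically away from the peak, because $\beta\ne1$ and $4\beta+d-2>0$. By (7),

$$\mathrm{TV}(\mathbb P_b,\mathbb P_{b'})\lesssim\sigma ah^{d/2}\mathcal I(\ell)^{1/2}\lesssim\sigma .$$

Choose $\sigma$ so that the total variation is at most $1/2$. The maps $T_b$ do not depend on the fine coefficients. So for any estimator,

$$\mathbb E_b\int_B|\hat T-T_b|+\mathbb E_{b'}\int_B|\hat T-T_{b'}|\ge\frac12\int_B|T_b-T_{b'}|.$$

Average over $b$, sum over the $h^{-d}$ cubes, and use (17). The average risk is at least $ca$, whatever the coarse coefficients. For each $\xi$, the supremum over $v$ dominates the average over $b$. Thus $\mathcal R_n\gtrsim a$. The fields $v_b$ are autonomous, which proves part (b). □

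### B.7 Proof of Corollary 1

Take $n=\lfloor c(n')^{1/(1+\kappa)}\rfloor$ with $c$ small, let $a=n^{-\kappa}$, and fix $t$. Split the units into two halves. From the first, take the first $n$ units enrolled in $[0,a]$. From the second, take the first $n$ enrolled within $a$ of $t$. Since $n'a\ge c^{-1-\kappa}n$, enough units exist except with probability $e^{-c'n}$; on that exceptional event, output the identity.

Apply the estimator of Sec. 4. The two samples are independent draws from time averages of the bounded densities $\mu_r=(\Phi_r)_\#\rho$. For $\theta=(P,Q)$,

$$\langle\mu_r,\psi_z^\theta\rangle=\langle\rho,\psi_z^{\theta_r}\rangle,\qquad\theta_r=\big(\Phi_r^{-1}\circ P,\ Q\cdot(\det D\Phi_r^{-1})\circ P\big).$$

If $|r-t|\le a$, then $|\Phi_r^{-1}-\Phi_t^{-1}|\lesssim a$. By (9), their derivatives differ by $O(\varepsilon)$. Hence $\Delta(\theta_r,\theta_t)\lesssim\varepsilon$, and the same argument applies near time $0$.

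By Lemma 1(b), time averaging changes each coordinate of $m(\theta)$ by $O(\ell^\beta\varepsilon)$. So (15) and (16) hold with $T=\Phi_t$, and the rest of App. B.5 is unchanged. The error is $O(a)$, and $a\asymp(n')^{-\kappa/(1+\kappa)}$. □
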